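\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\musiclab}{\textsc{MusicLab}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Intractability of Optimal Ranking \\ in Cultural Markets with Social Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a trial-offer market, a platform ranks $n$ products for each of $T$
participants, who are influenced by positions and by past purchases.
An optimal ranking for one participant is easy to compute, and simple
policies are known to be asymptotically optimal in a fixed market.

We show that it is PSPACE-complete to estimate the optimal expected
number of purchases to within $T^{1-\delta}$, for every fixed
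$\delta\in(0,1)$ and with $T$ written in unary. This holds with
identical participants, known parameters, the usual linear social
signal, and at most $T^\delta$ products. Consequently, unless
$\mathrm{BPP}=\mathrm{PSPACE}$, no polynomial-time policy comes within
$\mathrm{poly}(n)\,T^{1-\delta}$ purchases of the optimum on all
markets and horizons. Unless $\mathrm{MA}=\mathrm{PSPACE}$, policies of
this accuracy do not even have circuits of polynomial size in general.

Under these assumptions, asymptotic optimality cannot be strengthened
to a polynomial rate that is uniform over markets, whichever efficient
policy is used. The result is a worst-case one: the parameters of the
hard markets depend on $T$, and constant-factor approximation remains
open.
\end{abstract}

\section{Introduction}

Online stores for music, books, and applications choose the order in
which products appear, and they display how often each product has
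been bought. The two features interact. Today's ranking affects
today's sales, and those sales affect what later customers try. A
store that wants to sell as much as possible thus faces a planning
problem.

The standard model of this interaction comes from the \musiclab{}
experiment of Salganik, Dodds, and Watts \cite{SDW}, whose participants
listened to unfamiliar songs and then chose whether to download them.
Krumme et al.\ \cite{Krumme} reproduced the data with a
\emph{trial-offer market}. A product is tried with probability
proportional to the visibility of its position times the sum of its
appeal and its past purchases. It is then bought with a probability
called its quality.

The algorithmic results on this model have been positive. Abeliuk et
al.\ \cite{PLOS} showed that the \emph{performance ranking}, which is
optimal for the next participant, can be found in strongly polynomial
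time. Van Hentenryck, Abeliuk, Berbeglia, and Berbeglia \cite{source}
(see also \cite{ICWSM}) proved that ranking by quality leads to a
monopoly of the best product and is therefore asymptotically optimal.
The same was later shown for the performance ranking \cite{IJCAI}, and
convergence under sublinear signals was established in
\cite{Maldonado}. The authors of \cite{source} also wrote down the
recurrence for the true optimum over $T$ participants and gave a
three-product market in which the performance ranking misses it. The
recurrence has exponentially many states. To our knowledge, its
complexity has not been determined.

This paper asks how far those positive results can be improved. One
might hope for an efficient optimal policy, or at least for one whose
loss against the optimum is, say, $\mathrm{poly}(n)\sqrt T$. Every
policy trivially loses at most $T$. We show that, unless
$\mathrm{BPP}=\mathrm{PSPACE}$, \emph{no efficient policy improves this
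trivial exponent uniformly over markets}. The reason is that estimating
the optimum to within $T^{1-\delta}$ is PSPACE-complete for every fixed
$\delta\in(0,1)$, with $T$ in unary (Theorem~\ref{thm:main}). The hard
markets are chosen as a function of the horizon. They have at most
$T^{\delta}$ products, and each of their parameters has $O(\log T)$
bits. If purchase counts are not displayed, the problem is polynomial
\cite{PLOS}, so the difficulty is caused by social influence.

The closest earlier hardness results concern richer models. Berbeglia,
Berbeglia, and Van Hentenryck \cite{Segmentation} proved that the
performance ranking is NP-hard to compute, under Turing reductions,
when there are two classes of consumers. He, Zhang, and Zheng \cite{He}
proved NP-hardness for assortment planning when utilities depend on
earlier assortments through product-specific coefficients. Both results
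are about exact optimization. Here there is one class of consumers, and
every purchase has the same effect: it adds one to the appeal of the
product bought.

PSPACE-hardness of stochastic control goes back to Papadimitriou
\cite{Games}. It is known for restless bandits \cite{PT} and for
approximating online stochastic matching \cite{PPSW}. Those problems
come with transition tables or a graph in which a formula can be
written. A trial-offer market is only three lists of numbers, and the
main task is to find room in it for a computation. A similar obstacle
is discussed for stochastic scheduling in \cite{Moseley}. We borrow
several ideas: the use of interactive proofs to obtain
inapproximability \cite{Shamir,CFLS}, the passage from hardness of
values to hardness of policies \cite{PPSW}, the continuous-time view of
urns \cite{AK}, and the comparison of rankings by sorting product
indices \cite{PLOS}.

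Sections~\ref{sec:market} and~\ref{sec:policies} recall the market and
its policies. Section~\ref{sec:complexity} describes the reduction and
states the results, and Section~\ref{sec:discussion} discusses their
scope. The proofs follow the references.

\section{Trial-Offer Markets}
\label{sec:market}

We use the model of \cite{source} without modification. Product
$i\in\{1,\dots,n\}$ has an \emph{appeal} $A_i>0$ and a \emph{quality}
$q_i\in(0,1]$. The positions have \emph{visibilities}
$v_1\ge\dots\ge v_n>0$. A \emph{ranking} is a permutation $\sigma$ that
puts product $i$ in position $\sigma_i$. All parameters are rational
and known to the platform.

\paragraph{Static Market}
A participant who sees $\sigma$ tries product $i$ with probability
proportional to $v_{\sigma_i}A_i$ and then buys it with probability
$q_i$.

\paragraph{Dynamic Market with Social Influence}
One participant arrives at each of $T$ steps. If product $i$ has been
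bought $d_i$ times, its current appeal is $a_i=A_i+d_i$, and it is tried
with probability
\[
p_i(\sigma,d)=\frac{v_{\sigma_i}a_i}{W},\qquad W=\sum_{j}v_{\sigma_j}a_j .
\]
With $e_i$ the $i$th unit vector, the largest expected number of
purchases from step $t$ onwards satisfies $u_{T+1}=0$ and
\begin{equation}\label{eq:bellman}
u_t(d)=\max_{\sigma}\sum_i p_i(\sigma,d)
\Big(q_i\big(1+u_{t+1}(d+e_i)\big)+(1-q_i)\,u_{t+1}(d)\Big).
\end{equation}
We write $\OPT=u_1(0)$.

\section{Ranking Policies}
\label{sec:policies}

A \emph{policy} chooses each ranking from the history, possibly at
random. Its \emph{loss} is $\OPT$ minus its expected number of
purchases. The horizon is always written in unary, which only makes the
lower bounds stronger. A policy is \emph{efficient} if one randomized
algorithm computes its rankings, for all markets and horizons, in time
polynomial in $T$ and the size of the market.

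The quality ranking, the popularity ranking of \cite{SDW}, and the
performance ranking are all efficient. In a fixed market with distinct
qualities, the monopoly theorem of \cite{source} implies that the
quality ranking has loss $o(T)$. We ask whether some efficient policy
has loss at most $n^CT^{1-\delta}$ on all markets and horizons, for
constants $C$ and $\delta>0$.

\section{The Complexity of the Dynamic Market}
\label{sec:complexity}

The reduction has three stages. An interactive proof is turned into a
program on counters that can only increase. The program is turned into
a scheduling problem, and the scheduling problem into a market.

We start from $\mathrm{IP}=\mathrm{PSPACE}$ \cite{Shamir}, in its form
with public coins and perfect completeness \cite[Chapter 8]{AB}.
Inserting moves that the verifier ignores gives the following
statement.

\begin{theorem}[Shamir]\label{thm:ip}
For every language $\mathcal A\in\mathrm{PSPACE}$ there is a game of the
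following form. On input $\omega$ it has $r=r(|\omega|)\ge|\omega|$
rounds, where $r(\cdot)$ is a polynomial. In round $i$ the prover sends
a bit $m_i$ and then sees a fresh fair coin $\rho_i$. A deterministic
polynomial-time verifier accepts or rejects
$(\omega,m_1,\rho_1,\dots,m_r,\rho_r)$. If $\omega\in\mathcal A$, some
prover is accepted for all coin sequences. Otherwise, every prover is
accepted with probability at most $1/4$.
\end{theorem}

From now on, fix $\mathcal A$, let $\omega$ be a sufficiently long
input, and put
\[
Z=r^4 .
\]
Asymptotic notation refers to $r\to\infty$, with constants that depend
only on $\mathcal A$.

\paragraph{Counter Programs}
A \emph{counter program} acts on integer counters $x_1,\dots,x_M$, which
start at zero and never decrease. It is a list of instructions, each of
which is a \emph{wait} or a \emph{test} of the form
\[
x_i+x_{i+1}+\dots+x_{i'}=b .
\]
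In a \emph{run}, the instructions are executed in order, and a player
may raise $x_1,\dots,x_{M-1}$ at any time. The last counter, $z=x_M$, is
seen by the player but is outside the player's control. It changes only
during waits and never exceeds $Z$.

\begin{lem}\label{lem:counter}
From $\omega$ one can compute in polynomial time an integer $Q$ with
$Z\le Q\le r^{O(1)}$ and a counter program with $r$ waits, whose tests
satisfy $0\le b\le MQ$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\omega\in\mathcal A$, the player can pass every test
however $z$ grows, raising counters only just before tests and never
above $Q$.
\item[(b)] If a run passes every test, then the verifier accepts the
following transcript: $m_i$ is the value of a designated counter at the
test just before the $i$th wait, and $\rho_i$ is the parity of the
increase of $z$ during that wait.
\end{enumerate}
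\end{lem}

\paragraph{The Launch Problem}
The second stage is a scheduling problem with items of types
$0,\dots,M+1$. Type $M$ is the \emph{noise} type and the others are
\emph{regular}. A state is an integer vector $s$ with
$s^0\le s\le\bar s$, which counts the items of each type launched so
far. Here $s^0\ge0$ and $\bar s$ are given, with $\bar s_M=s^0_M+Z$.
Write $N_j(s)=s_0+\dots+s_j$, $|s|=N_{M+1}(s)$, and $L=|\bar s|$.

The types have costs $\frac12\ge c_0>\dots>c_{M+1}\ge\frac14$. Launched
items are stored in slots with weights
$\frac18\le w_1\le w_2\le\dots\le2$, and an item of type $j$ in slot
$\ell$ costs $c_jw_\ell$ per unit of time. The cheapest arrangement
fills the first slots in order of type. Its cost rate is
\begin{equation}\label{eq:F}
F(s)=\sum_{j=0}^{M+1}(c_j-c_{j+1})\,\Omega(N_j(s)),
\qquad \Omega(x)=w_1+\dots+w_x,\quad c_{M+2}=0 .
\end{equation}

Time is continuous. The scheduler selects a regular type $j$ with
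$s_j<\bar s_j$, and $s_j$ then increases by one at rate $1/y_j$, where
$y_j\in[1,2]$ is given. Independently, $s_M$ increases by one at rate
$\nu$ until it reaches $\bar s_M$. The scheduler selects again after
each change. The process ends when $s_j=\bar s_j$ for all regular $j$.
Let $H(s)$ be the least expected value of $\int F$ starting from $s$,
and let $\Delta_jH(s)=H(s+e_j)-H(s)$, with $\Delta_MH(s)=0$ when
$s_M=\bar s_M$. Then $H=0$ at terminal states, and elsewhere
\begin{equation}\label{eq:hjb}
\min_{j\ne M:\ s_j<\bar s_j}
\Big\{F(s)+\frac{\Delta_jH(s)}{y_j}+\nu\,\Delta_MH(s)\Big\}=0 .
\end{equation}

Call an instance \emph{admissible} if it meets these conditions:
\begin{itemize}
\item $r^{10}\le L\le r^{O(1)}$, $\;1\le\nu L\le2r^2$, and $w_\ell=2$
for $\ell>L$;
\item $c_j$, $y_j$, and $\nu$ are ratios of integers at most $L$, and
the weights have a common denominator at most $L$.
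\end{itemize}

\begin{lem}\label{lem:launch}
From $\omega$ one can compute in polynomial time an admissible launch
problem and a rational $H^*$ such that $H(s^0)\le H^*-10$ if
$\omega\in\mathcal A$, and $H(s^0)\ge H^*+10$ otherwise.
\end{lem}

The proof balances two incentives. Expensive items should be launched
late. Slow items should be launched early, while the cost rate is still
low. If the expensive items are also the slow ones, each prefix sum
$N_j$ has a preferred range at each moment. A single increasing
sequence of weights can prescribe all these ranges, and fixing two
prefix sums enforces a test.

\paragraph{From Launches to Rankings}
Take an admissible launch problem and a horizon $T\ge L^{100}$. Put
\[
R=L^5,\qquad \eps=L^{-20},\qquad \kappa=\frac{L^{23}}{T},\qquad
y_M=\frac{2\eps R}{\nu}.
\]
The market has $n=R+L-Z+2$ products. With $J=1+\eps\,\Omega(n-3)$, they
are as follows.
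\begin{center}
\begin{tabular}{llll}
\hline
Product & Copies & Appeal & Quality\\
\hline
star & $1$ & $J/T$ & $1$\\
fallback & $1$ & $T$ & $1/2$\\
worn, of type $j$ & $s^0_j$ & $1+c_j$ & $\kappa/(c_jy_j)$\\
new, of type $j\ne M$ & $\bar s_j-s^0_j$ & $c_j$ & $\kappa/(c_jy_j)$\\
new, of type $M$ & $R$ & $c_M$ & $\kappa/(c_My_M)$\\
\hline
\end{tabular}
\end{center}
The products that have a type are called \emph{minor}. A new product
becomes worn when it is first bought. There are two \emph{top}
positions, $n-3$ \emph{low} positions, and one \emph{hidden} position:
\[
v_1=v_2=1,\qquad v_{n-\ell}=\eps w_\ell\quad(1\le\ell\le n-3),\qquad
v_n=T^{-2}.
\]

Showing the fallback yields about $T/2$ purchases. Getting the star
tried early yields about $T$, and the chance of this at a given step is
inversely proportional to $W$. For a while, it therefore pays to hide
the fallback and to show the star next to a new product. When that
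product is bought, its appeal jumps and it must be replaced. The worn
products accumulate in the low positions, where they still draw some
attention. The order in which to use up the new products is the launch
problem.

\begin{lem}\label{lem:market}
Let $\Phi_0$ be the sum of $(1-c_j)y_j$ over the products that are
initially new, where $j$ is the type of the product. For admissible
launch problems, uniformly in $T\ge L^{100}$,
\[
\OPT=\frac T2+\frac{\Phi_0}{2\kappa}-\frac{T}{2L^{43}}\big(H(s^0)+o(1)\big).
\]
\end{lem}

\paragraph{The Limits of Efficient Policies}
The three lemmas combine to give the main result.

\begin{theorem}[Intractability of the Dynamic Market]\label{thm:main}
Fix $\delta\in(0,1)$. Given a trial-offer market, a horizon $T$ in
unary, and a rational $U$, the promise problem of distinguishing
\[
\OPT\ge U+2T^{1-\delta}\qquad\text{from}\qquad \OPT\le U-2T^{1-\delta}
\]
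is PSPACE-complete under polynomial-time many-one reductions. It remains
so when $n\le T^\delta$ and every appeal, quality, and visibility is a
ratio of positive integers at most $T^2$.
\end{theorem}

In particular, $\OPT$ has no fully polynomial-time approximation scheme
unless $\mathrm P=\mathrm{PSPACE}$. The gap is wide enough to be
detected by simulation, so the hardness extends from the value to the
policies.

\begin{corollary}\label{cor:policies}
Fix $C\ge0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If an efficient policy has loss at most $n^CT^{1-\delta}$ on
all markets and horizons, then $\mathrm{BPP}=\mathrm{PSPACE}$.
\item[(b)] Suppose that, for every market and horizon, some policy with
loss at most $n^CT^{1-\delta}$ is computed by a Boolean circuit whose
size is bounded by a fixed polynomial in $T$ and the size of the
market. Then $\mathrm{MA}=\mathrm{PSPACE}$.
\end{enumerate}
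\end{corollary}

Here MA is the version of NP with a randomized verifier. Part (b)
allows unlimited computation before the market opens.

\section{Discussion}
\label{sec:discussion}

The results of \cite{PLOS,source} describe a trial-offer market at two
extremes: a single participant, and infinitely many. Both are governed
by simple rules. We have shown that, between these extremes, ranking is
as hard as any problem solvable in polynomial space. Three conclusions
follow.
\begin{itemize}
\item \emph{Social influence alone makes ranking hard.} The reduction
needs no heterogeneous consumers, unknown qualities, prices, or
nonlinear signal.

\item \emph{Polynomial rates must depend on the market.} Unless
$\mathrm{BPP}=\mathrm{PSPACE}$, a loss bound $O(T^{1-\delta})$ for an
efficient policy cannot have a constant that is bounded by a polynomial
in $n$ alone.

\item \emph{A cleverer index will not close the gap.} Unless
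$\mathrm{MA}=\mathrm{PSPACE}$, the same is true of every rule that sorts
the products by precomputed, polynomial-size tables of indices.
\end{itemize}

Two features of the construction are unavoidable. The number of
products must grow, since for fixed $n$ the recurrence
\eqref{eq:bellman} has polynomially many states. For the same reason,
the hard instances cannot come from one fixed market. Other features
may be artifacts of the proof. The ratios between visibilities, between
appeals, and between qualities are polynomially large in $T$, far
beyond those in the simulations of \cite{source}, and we have made no
attempt to reduce the exponents. We do not know whether the problem
stays hard when $v_1/v_n$ is bounded, or whether it is hard to
approximate within a constant factor.

\begin{thebibliography}{99}

\bibitem{PLOS}
A.~Abeliuk, G.~Berbeglia, M.~Cebrian, and P.~Van~Hentenryck.
The benefits of social influence in optimized cultural markets.
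{\em PLOS ONE}, 10(4):e0121934, 2015.

\bibitem{IJCAI}
A.~Abeliuk, G.~Berbeglia, F.~Maldonado, and P.~Van~Hentenryck.
Asymptotic optimality of myopic optimization in trial-offer markets with
social influence. In {\em Proceedings of IJCAI}, 2016.

\bibitem{AB}
S.~Arora and B.~Barak.
{\em Computational Complexity: A Modern Approach}.
Cambridge University Press, 2009.

\bibitem{AK}
K.~B. Athreya and S.~Karlin.
Embedding of urn schemes into continuous time Markov branching processes
and related limit theorems.
{\em Annals of Mathematical Statistics}, 39(6):1801--1817, 1968.

\bibitem{Segmentation}
F.~Berbeglia, G.~Berbeglia, and P.~Van~Hentenryck.
Market segmentation in online platforms. arXiv:1511.00750.

\bibitem{CFLS}
A.~Condon, J.~Feigenbaum, C.~Lund, and P.~Shor.
Random debaters and the hardness of approximating stochastic functions.
{\em SIAM Journal on Computing}, 26(2):369--400, 1997.

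\bibitem{He}
T.~He, Y.~Zhang, and H.~Zheng.
Assortment optimization under history-dependent effects.
arXiv:2408.10967, 2024.

\bibitem{Krumme}
C.~Krumme, M.~Cebrian, G.~Pickard, and S.~Pentland.
Quantifying social influence in an online cultural market.
{\em PLOS ONE}, 7(5):e33785, 2012.

\bibitem{Maldonado}
F.~Maldonado, P.~Van~Hentenryck, G.~Berbeglia, and F.~Berbeglia.
Popularity signals in trial-offer markets with social influence and
position bias. arXiv:1512.07251.

\bibitem{Moseley}
B.~Moseley, K.~Pruhs, M.~Uetz, and R.~Zhou.
Minimizing completion times of stochastic jobs on parallel machines is
hard. arXiv:2601.17425, 2026.

\bibitem{Games}
C.~H. Papadimitriou.
Games against nature.
{\em Journal of Computer and System Sciences}, 31(2):288--301, 1985.

\bibitem{PPSW}
C.~H. Papadimitriou, T.~Pollner, A.~Saberi, and D.~Wajc.
Online stochastic max-weight bipartite matching: Beyond prophet
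inequalities. arXiv:2102.10261, 2021.

\bibitem{PT}
C.~H. Papadimitriou and J.~N. Tsitsiklis.
The complexity of optimal queuing network control.
{\em Mathematics of Operations Research}, 24(2):293--305, 1999.

\bibitem{SDW}
M.~J. Salganik, P.~S. Dodds, and D.~J. Watts.
Experimental study of inequality and unpredictability in an artificial
cultural market. {\em Science}, 311(5762):854--856, 2006.

\bibitem{Shamir}
A.~Shamir.
IP = PSPACE. {\em Journal of the ACM}, 39(4):869--877, 1992.

\bibitem{source}
P.~Van~Hentenryck, A.~Abeliuk, F.~Berbeglia, and G.~Berbeglia.
On the optimality and predictability of cultural markets with social
influence. arXiv:1505.02469, 2015.

\bibitem{ICWSM}
P.~Van~Hentenryck, A.~Abeliuk, F.~Berbeglia, F.~Maldonado, and G.~Berbeglia.
Aligning popularity and quality in online cultural markets.
In {\em Proceedings of ICWSM}, 2016.

\end{thebibliography}

\newpage
\section*{Proofs}

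We use the following union bound several times. Suppose that $m$ events
are revealed in sequence, that each has conditional probability at most
$p$ given the past, and that $mp=O(r^3)$. Since $Z=r^4$,
\begin{equation}\label{eq:tail}
\Pr[\text{at least $Z$ of them occur}]\le\binom mZp^Z
\le\Big(\frac{\mathrm{e}\,mp}{Z}\Big)^Z\le2^{-r}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
\emph{The formula.}
Take Boolean variables $m_1,\dots,m_r$ and blocks $X_1,\dots,X_r$ of $Z$
variables each. Let $\#X_i$ be the number of true variables in $X_i$,
with $\#X_0=0$. The Cook--Levin construction gives a CNF formula
$\varphi$ in these and some auxiliary variables with the following
property. A setting of the $m_i$ and $X_i$ extends to a satisfying
assignment if and only if the verifier accepts the messages $m_i$ with
the coins $(\#X_i-\#X_{i-1})\bmod 2$. Let $V$ be the number of variables
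of $\varphi$.

\emph{The counters.}
Each variable $u$ has four consecutive counters
$g_u,f_u,f_{\bar u},g_{\bar u}$. After these $4V$ counters come a buffer
$\beta$ and then $z$, so $M=4V+2$. Let $S$ be the sum of the first $4V$
counters. Every sum tested below is over consecutive counters.

To \emph{assign} $u$ is to test $f_u+f_{\bar u}=1$. A literal
$\lambda\in\{u,\bar u\}$ is declared false if $f_\lambda=1$ at this
test, and true otherwise.

\emph{Demands.}
A \emph{demand} is a group of tests, specified by a set $\mathcal L$ of
literals of assigned variables and an amount $a\in\{1,z,Z-z\}$. Number
the demands $h=1,2,\dots$ in program order. Let $V_h$ be the number of
variables assigned before demand $h$, and put $S_h=V_h+2V(h-1)$. The
demand opens with the following tests, in the order shown:
\[
\begin{array}{lll}
a=1: & S=S_h+1; &\\
a=z: & S+\beta=S_h+hZ, & \beta+z=hZ;\\
a=Z-z: & S+\beta+z=S_h+(h+1)Z, & \beta=hZ.
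\end{array}
\]
It closes with these tests:
\begin{itemize}
\item $f_u+f_{\bar u}=1$ for each assigned $u$, and $f_u+f_{\bar u}=0$
for each other $u$;
\item $g_\lambda=h-1$ for each literal $\lambda\notin\mathcal L$;
\item $g_\lambda+f_\lambda=h$ for each $\lambda\in\mathcal L$.
\end{itemize}

Suppose that a run passes all tests. Counters never decrease and $z$ is
constant during a demand. Hence the opening tests imply $S\ge S_h+a$ at
the first of them. At that moment, the closing tests imply that the
$f$-counters sum to at most $V_h$, that $g_\lambda\le h$ for the true
literals in $\mathcal L$, and that $g_\lambda\le h-1$ for all other
literals. Therefore $\mathcal L$ has at least $a$ true literals.

Conversely, suppose that $\mathcal L$ has at least $a$ true literals.
Suppose also that the $f$-counters have been raised only to make
assignments, and that $g_\lambda\le h-1$ for all $\lambda$ and
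$\beta\le(h-1)Z$. The player raises $g_\lambda$ to $h$ for $a$ true
literals of $\mathcal L$, and to $h-1$ for all other literals. In the
second and third cases, the player raises $\beta$ to $hZ-z$ and $hZ$
respectively. The opening tests then pass. Raising $g_\lambda$ to $h$
for the remaining true literals of $\mathcal L$ passes the closing
tests. The assumptions on the counters now hold for demand $h+1$.

\emph{The program.}
For $i=1,\dots,r$, the program assigns $m_i$, waits, and assigns the
variables of $X_i$. It then demands $z$ true literals among the
variables of $X_i$ and $Z-z$ true literals among their negations. After
round $r$, it assigns the auxiliary variables and demands one true
literal in each clause of $\varphi$. Put $Q=(h_{\max}+1)Z$, where
$h_{\max}$ is the number of demands. Every right-hand side is at most
$MQ$.

In a passing run, $\#X_i$ equals the value of $z$ after the $i$th wait,
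and $\varphi$ is satisfied. This proves (b), with $f_{\bar m_i}$ as the
designated counter. For (a), the player chooses the $m_i$ as the
always-accepted prover would, makes exactly $z$ variables of $X_i$ true,
and finally extends the assignment to satisfy $\varphi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:launch}]
\emph{Step 1: the instance.}
Let the program of Lemma~\ref{lem:counter} have $K$ instructions. Put
\[
P=MQ,\quad B=2P,\quad \Lambda=(M+1)B,\quad N=(K+1)\Lambda,\quad
D=N^5,\quad \nu=D^{-2}.
\]
Starting at $N$, cut the integers into $K$ consecutive \emph{phases}.
Phase $k$ has length $D$ if instruction $k$ is a test, and length
$r/\nu$ if it is a wait. Let $D_{\rm tot}$ be the total length. Define
\[
\begin{array}{c|cccc}
j & 0 & 1,\dots,M-1 & M & M+1\\ \hline
s^0_j & 0 & B & B & N-MB\\
\bar s_j-s^0_j & K\Lambda & Q & Z & D_{\rm tot}
\end{array}
\]
Counter $x_j$ is represented by $s_j-B$ for $1\le j\le M$. We call type
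$M+1$ the \emph{filler}. Note that $|s^0|=N$, that
$L\le2N+D_{\rm tot}$, and that $N_j(s)\le N-P$ for all $j\le M$ and all
states $s$. Next put
\[
\gamma=\frac1{4(M+1)},\qquad \eta=\frac1{32KM},\qquad
\theta_k=1+\frac kK,\qquad \psi_j=\frac14+\frac{j}{16KM},
\]
for $1\le k\le K$ and $0\le j\le M$. The costs and mean durations are
\[
c_j=\tfrac12-j\gamma\quad(0\le j\le M+1),\qquad
y_j=1+4\gamma\sum_{i=j}^M\psi_i\quad(0\le j<M),\qquad y_{M+1}=1 .
\]
Since $Q\ge64$, we have $\gamma\eta\ge1/N$.

It remains to define the weights. Order the pairs $(k,j)$
lexicographically. The numbers $\mu_{k,j}=\theta_k\psi_j$ lie in
$[\frac14,\frac58]$. They increase by at least $2\eta$ from each pair to
the next, because $\psi_{j+1}-\psi_j=2\eta$ and
$\mu_{k+1,0}-\mu_{k,M}\ge1/(8K)$. The centres $O_{k,j}=k\Lambda+jB$
increase by exactly $2P$. Let $I_{k,j}=[O_{k,j}-P,\,O_{k,j}+P]$, with one
exception: if instruction $k$ tests $x_i+\dots+x_{i'}=b$, then
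\[
I_{k,i-1}=\{O_{k,i-1}\},\qquad I_{k,i'}=\{O_{k,i'}+b\}.
\]
These intervals lie in $[0,N-P]$, appear in lexicographic order, and
meet only at endpoints.

For $1\le\ell<N$, set $w_\ell=\mu_{k,j}$ if
$[\ell-1,\ell]\subseteq I_{k,j}$. Otherwise set $w_\ell=\mu_{k,j}+\eta$
for the last pair with $\max I_{k,j}\le\ell-1$, or $w_\ell=\frac18$ if
there is no such pair. For $\ell$ in phase $k$, set $w_\ell=\theta_k$.
After the last phase, set $w_\ell=2$. The weights are nondecreasing,
with common denominator $32K^2M$. Also $L\ge D^2$ and
$r^2\le\nu L\le r^2+\nu(2N+KD)$. The instance is therefore admissible.

\emph{Step 2: penalties.}
Let $\phi_{k,j}(x)=\Omega(x)-\mu_{k,j}x$ for integers $0\le x\le N$. Its
increments $w_\ell-\mu_{k,j}$ are at most $-\eta$ to the left of
$I_{k,j}$, zero inside it, and at least $\eta$ to its right. Define
\[
\pi_k(s)=\gamma\sum_{j=0}^M\big(\phi_{k,j}(N_j(s))-\min\phi_{k,j}\big).
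\]
Thus $\pi_k(s)=0$ if $N_j(s)\in I_{k,j}$ for all $j\le M$, and
$1/N\le\pi_k(s)\le N$ otherwise. Since
$N_j(s)=s_0+jB+x_1+\dots+x_j$, we have:
\begin{enumerate}
\item[(i)] If instruction $k$ is a test and $\pi_k(s)=0$, then the test
holds at $s$.
\item[(ii)] If instruction $k$ tests $x_i+\dots+x_{i'}=b$, the test
holds at $s$, and $s_0=k\Lambda-(x_1+\dots+x_{i-1})$, then $\pi_k(s)=0$.
\item[(iii)] If instruction $k$ is a wait and $s_0=k\Lambda$, then
$\pi_k(s)=0$.
\end{enumerate}

\emph{Step 3: the cost in terms of penalties.}
Fix a scheduler that depends only on the sequence of states visited;
some such scheduler is optimal. Index the states by their size, as
$s(N)=s^0,s(N+1),\dots,s(\tau)$, so that $|s(t)|=t$. Let $j_t$ be the
type launched in the move out of $s(t)$. We have $L-Z\le\tau\le L$, and
every phase lies in $[N,\tau-1]$. Put $\tilde y_j=y_j$ for regular $j$
and $\tilde y_M=1$, and let
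\[
\mathcal C=\sum_{t=N}^{\tau-1}\tilde y_{j_t}F(s(t)).
\]
Suppose that type $j$ is selected at $s=s(t)$, with $s_M<\bar s_M$. The
move is then a noise move with probability $\nu y_j/(1+\nu y_j)$, and
its expected cost is
\[
\frac{y_jF(s)}{1+\nu y_j}=\frac{\E[\tilde y_{j_t}\mid\text{past}]\,F(s)}{1+\nu}.
\]
If $s_M=\bar s_M$, the expected cost is $\tilde y_{j_t}F(s)$. By
\eqref{eq:tail}, such a state is reached with probability at most
$2^{-r}$. Since $\mathcal C\le2L^2$,
\begin{equation}\label{eq:cost}
(1+\nu)\,\E\!\int F=\E\,\mathcal C+o(1).
\end{equation}

By \eqref{eq:F},
$F(s(t))=\frac14\Omega(t)+\gamma\sum_{j\le M}\Omega(N_j(s(t)))$, and the
second term is at most $N$. At most $N$ moves have
$\tilde y_{j_t}\ne1$. Hence
\[
\mathcal C=\sum_tF(s(t))+\sum_t\tfrac14(\tilde y_{j_t}-1)\,\Omega(t)+O(N^2).
\]
The definition of the $y_j$ gives
\[
\tfrac14(\tilde y_{j_t}-1)=\gamma\sum_{j=0}^M\psi_j
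\big(N_j(s(t+1))-N_j(s(t))\big)-\gamma\psi_M\mathbf 1[j_t=M].
\]
Summing by parts, with $\Omega(t)-\Omega(t-1)=w_t$, we obtain
\[
\mathcal C=\Gamma+\gamma\sum_{t=N}^{\tau-1}\sum_{j=0}^M
\Big(\Omega(N_j(s(t)))-w_t\psi_jN_j(s(t))\Big)+O(N^2),
\]
where
\[
\Gamma=\frac14\sum_{t=N}^{\tau-1}\Omega(t)
+\gamma\sum_{j=0}^M\psi_j\Big(N_j(s(\tau))\Omega(\tau-1)-N_j(s^0)\Omega(N-1)\Big)
-\gamma\psi_M\sum_{t:\,j_t=M}\Omega(t).
\]
For $t$ in phase $k$, we have $w_t\psi_j=\mu_{k,j}$. At most $N$ values
of $t$ follow the last phase, and each contributes $O(N)$. Therefore
\begin{equation}\label{eq:decomp}
\mathcal C=\Gamma+\Gamma_1+\Pi+O(N^2),\qquad
\Pi=\sum_{k=1}^K\ \sum_{t\in\text{phase }k}\pi_k(s(t)),
\end{equation}
where $\Gamma_1=\gamma\sum_k|\text{phase }k|\sum_j\min\phi_{k,j}$ is a
constant. The term $\Gamma$ depends only on the set
$\{t:j_t=M\}$, because this set determines $\tau$ and $s(\tau)$.

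\emph{Step 4: making the noise independent of the scheduler.}
Let $\xi_t$, for $N\le t<L$, be independent Bernoulli variables with
mean $p=\nu/(1+\nu)$. In the \emph{ideal} process, move $t$ is a noise
move exactly when $\xi_t=1$ and $s_M<\bar s_M$. Otherwise it launches
the selected type.

The true and ideal transition probabilities agree when the filler is
selected, and differ by at most $\nu$ otherwise. A type other than the
filler is selected at most $N$ times, since each such move raises
$N_M$. The two processes can thus be coupled to agree with probability
at least $1-\nu N$. By \eqref{eq:decomp} and the formula for $\Gamma$,
the values of $\mathcal C$ on any two trajectories differ by $O(NL)$. So
passing to the ideal process changes $\E\,\mathcal C$ by
$O(\nu N^2L)=O(N^3)$.

Write $\E'$ for expectation in the ideal process. The number
$\Gamma_0=\E'\Gamma+\Gamma_1$ does not depend on the scheduler. It can
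be computed exactly in polynomial time by a recursion over the pairs
$(t,s_M)$. With \eqref{eq:cost} and \eqref{eq:decomp}, this gives
\begin{equation}\label{eq:HPi}
(1+\nu)H(s^0)=\Gamma_0+\min_{\text{schedulers}}\E'\,\Pi+O(N^3).
\end{equation}
The rest of the proof takes place in the ideal process. Let
$\mathcal B$ be the event that $\xi_t=1$ for some $t$ in a test phase.
It has probability at most $\nu KD=K/D$.

\emph{Step 5: the case $\omega\in\mathcal A$.}
At the start of each phase, the scheduler raises the counters as the
player of Lemma~\ref{lem:counter}(a) would, and raises $s_0$ to the
value in (ii) or (iii). These values of $s_0$ lie in
$[k\Lambda-P,k\Lambda]$, so they increase with $k$ and do not exceed
$\bar s_0$. The adjustments take at most $N<D$ moves in total. For the
rest of the phase, the scheduler selects the filler, of which there is
enough. If a noise move occurs in a test phase, the scheduler ignores
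the tests from then on, but still applies (iii) in each wait. After the
last phase, it launches whatever remains.

Penalties arise only during the adjustments and, on $\mathcal B$, in
test phases. Hence
\[
\E'\,\Pi\le N\cdot N+\frac KD\cdot KD\cdot N=O(N^3).
\]

\emph{Step 6: the case $\omega\notin\mathcal A$.}
Fix any scheduler. Let $\rho_i$ be the parity of $\sum\xi_t$ over the
$i$th wait phase. These bits are independent. Each has bias at most
$(1-2p)^{r/\nu}\le\mathrm e^{-r}$. In the test phase just before the
$i$th wait, read the designated counter at the first state with zero
penalty, and call its value $m_i$. Put $m_i=0$ if there is no such state
or the value is not a bit.

The bit $m_i$ depends only on the $\xi_t$ that precede the $i$th wait. A
prover who knows $\rho_1,\dots,\rho_{i-1}$ can sample these variables,
round by round, from their conditional distribution. So the $m_i$ are
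the messages of a randomized prover. By Theorem~\ref{thm:ip}, the
transcript is accepted with probability at most
$\frac14+r\mathrm e^{-r}$.

Suppose that $\mathcal B$ does not occur, that fewer than $Z$ of the
$\xi_t$ equal one, and that each test phase has a state with zero
penalty. Evaluate each test at the first such state. By (i), this is a
run that passes every test, so the transcript is accepted by
Lemma~\ref{lem:counter}(b). Consequently, with probability at least
\[
1-\tfrac14-r\mathrm e^{-r}-K/D-2^{-r}\ge\tfrac12,
\]
some test phase has a positive penalty at all its $D$ states. Hence
$\E'\,\Pi\ge D/(2N)=N^4/2$.

By \eqref{eq:HPi}, the lemma holds with
$H^*=(\Gamma_0+N^4/4)/(1+\nu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:market}]
\emph{Step 1: preliminary bounds.}
We have $F\le L$, and hence $0\le H\le2L^2$. Moreover,
\[
\Delta_MH\ge0 .
\]
Indeed, a scheduler at $s$ can imitate an optimal scheduler at $s+e_M$,
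using the same random clocks. It finishes at the same time, its state is
never larger in any coordinate, and $F$ is nondecreasing.

Admissibility gives $L^5\le n\le2L^5$, $J\le2$, and $y_M\le2L^{-14}$.
Every minor product has quality at most
$\hat q=2\kappa\nu/(\eps R)$. The total number $X$ of purchases of minor
products therefore satisfies $\E X\le T\hat q\le2L^{38}$.

Give a trial the \emph{score} $+1$ if it is of the star, $0$ if it is of
the fallback, and $-1$ if it is of a minor product. If $\mathcal S$ is
the total score, the expected number of purchases is
$\frac T2+\frac12\E\mathcal S+\E X$. Now $\eps/\kappa=T/L^{43}$, and
$\kappa\le L^{-77}$ gives $\kappa\E X=o(\eps)$. It thus suffices to
prove
\begin{equation}\label{eq:goal}
\max_{\text{policies}}\kappa\,\E\mathcal S=\Phi_0-\eps H(s^0)+o(\eps).
\end{equation}

\emph{Step 2: a potential.}
Let $s_j$ be the number of worn products of type $j$, with $s_M$
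truncated at $\bar s_M$. Let $j(i)$ be the type of product $i$. Until
the star is tried, define
\[
\Phi=\sum_{i\text{ new}}(1-c_{j(i)})\,y_{j(i)}-\eps H(s).
\]
Once the star has been tried, put $\Phi=0$. Then $0\le\Phi\le2L$. For
the lower bound, note that either a regular new product contributes at
least $\frac12$, or $H(s)=0$.

Let $\tau\le T$ be a stopping time that is no later than the first trial
of the star. Let $\hat{\mathcal S}_\tau$ be the score of the first
$\tau$ steps, except that a trial of the star is credited with $T$. In
one step, the expected change of $\kappa\hat{\mathcal S}+\Phi$ is
$(\kappa/W)\,G$, where $G=\sum_iv_{\sigma_i}\iota_i$ and
\[
\iota_i=
\begin{cases}
J-J\Phi/L^{23} & \text{for the star},\\
0 & \text{for the fallback},\\
-a_i & \text{for a worn product},\\
-1-\eps\,\Delta_jH(s)/y_j & \text{for a new product of type }j.
\end{cases}
\]
The last line holds because $a_i=c_j$ and $a_iq_i/\kappa=1/y_j$, while a
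purchase changes $\Phi$ by $-(1-c_j)y_j-\eps\Delta_jH(s)$. Summing over
the steps,
\begin{equation}\label{eq:drift}
\E\big[\kappa\hat{\mathcal S}_\tau+\Phi_\tau\big]
=\Phi_0-\eps H(s^0)+\E\sum_{t\le\tau}\frac{\kappa}{W_t}\,G_t ,
\end{equation}
where $\Phi_\tau$ is the potential after step $\tau$.

Call $\kappa/W$ the \emph{duration} of a step. A new product of type $j$
in a top position is bought with probability equal to the duration
divided by $y_j$, and this can happen only once. The steps that it spends
on top while new therefore have expected total duration at most $y_j$.
Consequently,
\begin{equation}\label{eq:duration}
\E[\text{total duration of the steps with a new product on top}]
\le2L+Ry_M\le3L .
\end{equation}
The same bound holds for the remaining steps, conditionally on any
history.

\emph{Step 3: the drift when the fallback is hidden.}
In this case, the other positions have total visibility
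$2+\eps\Omega(n-3)=J+1$. If the star has visibility $v_*$, then adding
and subtracting one in each of their indices gives
\begin{equation}\label{eq:G}
G=-(1-v_*)(J+1)-\frac{v_*J\Phi}{L^{23}}
-\sum_{i\text{ worn}}v_{\sigma_i}(a_i-1)
-\eps\sum_{i\text{ new}}v_{\sigma_i}\frac{\Delta_{j(i)}H(s)}{y_{j(i)}} .
\end{equation}
The second term is $O(\eps/L^2)$. Only regular new products can
contribute positively. Those in low positions contribute
$O(\eps^2L^3)$ in total, and those on top contribute $O(\eps L^2)$.

Suppose that the top positions hold the star and a new product of
regular type $j$. The new noise products contribute
$-\eps\nu'\Delta_MH(s)$, where $\nu'$ is their total visibility divided
by $y_M$. Clearly $\nu'\le2\eps R/y_M=\nu$. If $s_M<\bar s_M$, then at
least $R-Z-L$ of them have visibility $2\eps$, so
$\nu'\ge\nu(1-2L/R)$. If $s_M=\bar s_M$, then $\Delta_MH(s)=0$. In both
cases $(\nu-\nu')\Delta_MH(s)=O(L^{-2})$, and so
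\begin{equation}\label{eq:Gmain}
G=-\sum_{i\text{ worn}}v_{\sigma_i}(a_i-1)
-\eps\Big(\frac{\Delta_jH(s)}{y_j}+\nu\Delta_MH(s)\Big)+O(\eps/L^2).
\end{equation}

\emph{Step 4: the upper bound.}
Take any policy. Let $\tau$ be the step at which the star is first
tried, or $T$ if there is none. Then
$\mathcal S\le\hat{\mathcal S}_\tau$. Each ranking used up to $\tau$
falls into one of four cases.
\begin{enumerate}
\item The fallback is not hidden. Then $W\ge\eps T/8$. Only the star can
have a positive index, so $G\le2$. These steps add at most
$16\kappa/\eps=o(\eps)$ to \eqref{eq:drift}.

\item The fallback is hidden, and either the star is low or a worn
product is on top. By \eqref{eq:G}, $G\le-\frac14+O(\eps L^2)<0$.

\item The fallback is hidden, and the top holds the star and a new noise
product. By \eqref{eq:G}, $G\le O(\eps^2L^3)$.

\item The fallback is hidden, and the top holds the star and a new
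regular product. All worn products are low and have
$a_i-1\ge c_{j(i)}$. Any $x$ low positions have total visibility at
least $\eps\Omega(x)$, so the sum in \eqref{eq:Gmain} is at least
$\eps F(s)$. By \eqref{eq:hjb}, $G\le O(\eps/L^2)$.
\end{enumerate}
By \eqref{eq:duration}, the last two cases add at most $O(\eps/L)$.
Since $\Phi_\tau\ge0$, the upper bound in \eqref{eq:goal} follows from
\eqref{eq:drift}.

\emph{Step 5: a policy that attains the bound.}
The policy begins with an \emph{active period}, in which the fallback is
hidden and the star is on top. The worn products fill the least visible
low positions in order of type, starting with type $0$. While regular
new products remain, the second top position holds one whose type
attains the minimum in \eqref{eq:hjb}. After that, it holds a new noise
product. The active period ends, at step $\tau$, as soon as one of the
following happens:
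\begin{enumerate}
\item[(E1)] the star is tried, or no new product remains;
\item[(E2)] $Z$ purchases have been made from low positions;
\item[(E3)] $t_0=r\lceil6L/\kappa\rceil$ steps have elapsed (note that
$t_0\le T$).
\end{enumerate}
If the star has been tried, it stays on top and the fallback stays
hidden until the end. Otherwise, the fallback goes on top until the end.

In the active period, the minor products have total appeal at most
$2n+Z$, so $\frac14\le W\le1$. Each step thus has duration between
$\kappa$ and $4\kappa$, and the total duration is $O(rL)$. At any step, a
set of low products of total appeal $\alpha$ yields a purchase with
probability at most $8\eps\hat q\alpha$. Over $t_0$ steps, these bounds
sum to
\begin{equation}\label{eq:leak}
8\eps\hat q\alpha\,t_0=O(r\nu L\alpha/R)=O(r^3\alpha/R).
\end{equation}

Taking $\alpha=2n+Z$ and applying \eqref{eq:tail}, we see that (E2) has
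probability at most $2^{-r}$. By \eqref{eq:duration}, the expected
number of remaining active steps is always at most $3L/\kappa$. Markov's
inequality, applied to $r$ successive blocks of steps, shows that (E3)
also has probability at most $2^{-r}$. In case (E1), $\Phi_\tau=0$.
Hence $\E\Phi_\tau\le4L\,2^{-r}=o(\eps)$.

Consider the active steps with a regular product on top. At these steps,
$s_M$ has not been truncated, and the worn products have total appeal at
most $2L$. The sum in \eqref{eq:Gmain} equals $\eps F(s)$ until a worn
product is bought, and exceeds it by at most $2\eps Z$ afterwards. By
\eqref{eq:leak}, a worn product is bought during these steps with
probability $O(r^3/L^4)$. By \eqref{eq:hjb} and \eqref{eq:Gmain}, their
contribution to \eqref{eq:drift} is at least
\[
-O(rL)\cdot\Big(\frac{\eps}{L^2}+\frac{\eps Zr^3}{L^4}\Big)=-o(\eps).
\]
At the other active steps, the state $s$ is terminal, and \eqref{eq:G}
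gives $G\ge-O(\eps R)$. These steps have expected total duration at most
$Ry_M\le2L^{-9}$, so they contribute at least $-O(\eps/L^4)$. Therefore
\[
\kappa\,\E\hat{\mathcal S}_\tau\ge\Phi_0-\eps H(s^0)-o(\eps).
\]

It remains to compare $\hat{\mathcal S}_\tau$ with the true score. If the
fallback goes on top, then $W\ge T$ from then on. The later trials of
minor products then number at most $\E[2n+X]=O(L^{38})$ in expectation.

If instead the star is tried at step $\tau$, the credit $T$ overstates
the score from that step onwards by at most $t_0+2Y$. Here $Y$ counts
the later trials of products other than the star, and $Y=0$ if the star
is not tried in the active period. The star is tried in the active
period with probability at most $8t_0/T$. At each later step, let $a_*$
be its appeal and $W'=W-a_*$, so that $W'\le2n+X+1$. The probability of
trying another product is $W'/a_*$ times the probability of trying the
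star. At the $k$th later trial of the star, $a_*\ge k$. Thus
\[
\E Y=\E\sum_{\text{later trials of the star}}\frac{W'}{a_*}
\le\E[2n+X+1]\,(1+\ln T)=O(L^{38}\log T).
\]
Altogether, for $T\ge L^{100}$,
\[
\kappa\,\E\big[\hat{\mathcal S}_\tau-\mathcal S\big]
\le\frac{8\kappa t_0^2}{T}+O(\kappa L^{38}\log T)
=O\Big(\frac{r^2}{L^{21}}\Big)+O\Big(\frac{L^{61}\log T}{T}\Big)=o(\eps).
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For membership, evaluate \eqref{eq:bellman} depth first, enumerating the
rankings one at a time and rounding each value to a multiple of
$1/(2T)$. The recursion has depth $T$ and uses polynomial space. Maxima
and averages do not amplify errors, so the result is within $\frac12$ of
$\OPT$.

For hardness, let $\mathcal A\in\mathrm{PSPACE}$. The finitely many
inputs that are too short for the lemmas are handled by a table. For any
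other input $\omega$, build the launch problem of
Lemma~\ref{lem:launch} and its market, with
\[
T=L^{\lceil100/\delta\rceil},\qquad
U=\frac T2+\frac{\Phi_0}{2\kappa}-\frac{TH^*}{2L^{43}} .
\]
This takes polynomial time, and $n\le2L^5\le T^\delta$. Admissibility
and $T\ge L^{100}$ imply that every parameter of the market is a ratio
of positive integers at most $T^2$. By Lemmas~\ref{lem:launch}
and~\ref{lem:market}, $\OPT\ge U+4T/L^{43}$ if $\omega\in\mathcal A$, and
$\OPT\le U-4T/L^{43}$ otherwise. Finally, $T/L^{43}\ge T^{1-\delta}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:policies}]
Apply Theorem~\ref{thm:main} with $\delta'=\delta/(C+1)$. On its
instances, $n^CT^{1-\delta}\le T^{1-\delta'}$. In the first case of the
theorem, a policy with this loss makes at least $U+1$ purchases in
expectation. In the second case, every policy makes at most $U-2$.

A run of a given policy can be simulated in polynomial time, with
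exponentially small sampling error. The number of purchases lies in
$[0,T]$, so the average of $O(T^2)$ runs separates the two cases with
probability at least $\frac23$. In (a), this is a BPP algorithm for an
arbitrary language in PSPACE. In (b), the circuit is the certificate and
the verifier runs the simulation, reading any output that is not a
permutation as the identity ranking. The reverse inclusions
$\mathrm{BPP}\subseteq\mathrm{MA}\subseteq\mathrm{PSPACE}$ are standard.
\end{proof}

\end{document}
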